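\documentclass[preprint,11pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}

\begin{document}
\begin{frontmatter}

\title{Discrete-Time Explicit Reference Governor with Convex Constraints:\\ A Corrected Theorem and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Momani and Hosseinzadeh proposed a state-dependent bound on the gain of the Euler-discretized explicit reference governor (ERG), and stated that it ensures constraint satisfaction and convergence. As printed, the statement is false: even for a scalar linear plant, their algorithm can oscillate forever around an admissible target. This paper gives a short proof of all its conclusions under corrected hypotheses. Constraint satisfaction follows from one chain of inequalities, given a safe initialization and a Lipschitz constant that also accounts for reference-dependent constraints. Convergence follows from the decrease of the Euclidean distance to the limit. It further requires a gain that is capped and not negligible, an interior initial reference, smooth convex steady-state constraints with bounds on slope and curvature, and an attraction field that does not point out of the admissible set. Examples show why hypotheses of these kinds are needed.
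\end{abstract}

\end{frontmatter}

\section{Introduction}
A stable control loop may still violate its state and input limits during a transient. Reference governors prevent this by filtering the command sent to the loop, usually through online optimization \cite{Survey}. The explicit reference governor (ERG) \cite{GN16,NG18} uses a differential equation instead: the applied reference follows a vector field at a speed proportional to a safety margin.

On a computer, that equation has to be discretized. Momani and Hosseinzadeh \cite{MH} considered the Euler scheme, with an upper bound on the gain that is recomputed at each sample. Their main result \cite[Theorem~3]{MH} has three conclusions: the constraints always hold; the applied reference converges to the desired one if the latter is strictly admissible; and otherwise it converges to a best admissible approximation. We know of no other proof of this result.

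The result cannot be proved exactly as printed. Its convergence argument uses a sum of squared field values along the trajectory as a Lyapunov function, without showing that the sum is finite. Section~\ref{sec:cycle} gives an example in which the algorithm of \cite{MH} produces a cycle of period two.

This paper proves all three conclusions for the same update law, for nonlinear plants, any number of constraints, and any sampling period. The hypotheses are Assumptions~\ref{a:lip}--\ref{a:inv} (a Lipschitz bound, a safe interior start, regular convex constraints, and invariance for the continuous-time field) and a two-sided condition on the gain. One chain of inequalities replaces both the invariance lemma and the two-part safety proof of \cite{MH}. For convergence, we observe that the negative of the attraction field is cocoercive. The Euclidean distance to the limit is then a Lyapunov function, no invariance principle is needed, and admissible and inadmissible targets are treated together.

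Several ideas are borrowed. Holding the last certified reference is standard for reference governors \cite{Survey}. Enclosing the predicted motion in a safe set is the approach of \cite{AK,IWA} in continuous time, and \cite{IWA} also requires an inward-pointing field. Nakano et al.\ \cite{Nakano} prove convergence of an event-triggered ERG by showing that its accumulated gain diverges; their reference moves continuously, so no Euler error arises. Our distance estimate is the classical one for Krasnosel'skii--Mann iterations \cite{BC}, and our existence argument is the usual one for variational inequalities \cite{KS}. The scalar form of our curvature condition appears in \cite[Proposition~8.2]{BWWX} for a related map, the subgradient projector.

Section~\ref{sec:PS} describes the setting, Section~\ref{sec:TA} contains the analysis, and Section~\ref{sec:Main} assembles the main theorem. Counterexamples are given in Section~\ref{sec:Ex}, and closing comments in Section~\ref{sec:Con}.

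\paragraph*{Notation} Norms are Euclidean, $s_+=\max\{s,0\}$, and $\preceq$ is the semidefinite order. Let $K$ be nonempty, closed and convex. A vector $\nu$ is an \emph{outward normal} to $K$ at $z\in K$ if $\nu^\top(y-z)\le0$ for all $y\in K$; every boundary point has a unit outward normal. The projection $z=\Pi_K(w)$ is characterized by $w-z$ being an outward normal at $z$, and it satisfies \cite{BC}
\begin{equation}\label{eq:proj}
(\Pi_K(w)-\Pi_K(w'))^\top(w-w')\ge\norm{\Pi_K(w)-\Pi_K(w')}^2 .
\end{equation}

\section{Problem Statement}\label{sec:PS}
The plant and its constraints are
\begin{equation}\label{eq:sys}
\dot x=f(x,v),\qquad c_i(x,v)\ge0,\quad i=1,\dots,n_c,
\end{equation}
with $x\in\R^n$, $v\in\R^m$, $f$ locally Lipschitz, and $c_i$ continuous. As in \cite{MH}, the plant is pre-stabilized. That is, for constant $v$ every solution tends to an equilibrium $\bar x_v$, and a function $V$ with
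\[
m_1\norm{x-\bar x_v}^2\le V(x,v)\le m_2\norm{x-\bar x_v}^2,\qquad 0<m_1\le m_2,
\]
is nonincreasing along solutions. Put $a=\sqrt{m_2/m_1}\ge1$. While $v$ is held constant,
\begin{equation}\label{eq:hold}
\norm{x(t)-\bar x_v}\le a\norm{x(s)-\bar x_v},\qquad t\ge s.
\end{equation}

Fix a desired reference $r$ and parameters $\xi>\delta>0$ and $\eta_1,\eta_2>0$. Define
\[
\varphi_i(v)=\frac{\xi-c_i(\bar x_v,v)}{\xi-\delta},\qquad \D=\{v\mid\varphi_i(v)\le1\ \forall i\}=\{v\mid c_i(\bar x_v,v)\ge\delta\ \forall i\}.
\]
A reference $v$ is \emph{strictly steady-state admissible} if $\varphi_i(v)\le0$ for all $i$. The attraction field of \cite{MH} is $\rho=-\sum_{i=0}^{n_c}F_i$, where
\begin{equation}\label{eq:field}
F_0(v)=\frac{v-r}{\max\{\norm{v-r},\eta_1\}},\qquad F_i(v)=\varphi_i(v)_+\frac{\nabla\varphi_i(v)}{\norm{\nabla\varphi_i(v)}}\quad(i\ge1),
\end{equation}
with $F_i=0$ wherever $\varphi_i\le0$. The threshold and the clearance, both taken to be finite, are
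\begin{align*}
\Gamma(v)&=\inf\{V(z,v)\mid c_i(z,v)\le0\text{ for some }i\},\\
\vartheta(v)&=\inf\{\norm{z-\bar x_v}\mid c_i(z,v)\le\delta\text{ for some }i\}.
\end{align*}
On $\D$, the clearance is the quantity $\bar\vartheta$ of \cite{MH}. It is positive exactly when all $\varphi_i(v)<1$. Moreover, $\Gamma\ge m_1\vartheta^2$.\footnote{The proofs use nothing else about $\Gamma$. They therefore also cover the sub-optimal threshold of \cite[Remark~1]{MH}, and the threshold as printed in \cite{MH} with ``for all $i$'', whenever these are finite.}

Let $dt>0$ be the sampling period and $t_k=k\,dt$. The discrete-time ERG applies $v(t)=v_k$ on $[t_k,t_{k+1})$, where, for $k\ge1$,
\begin{equation}\label{eq:erg}
v_k=v_{k-1}+dt\,\kappa_kg_k,\qquad g_k=\Delta_k\,\rho(v_{k-1}),
\end{equation}
and $\Delta_k=\Gamma(v_{k-1})-V(x(t_k),v_{k-1})$ is the dynamic safety margin. With $e_k=\norm{x(t_k)-\bar x_{v_{k-1}}}$, the gain condition of \cite{MH} reads
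\begin{equation}\label{eq:G1}
0\le\kappa_k\le\bar\kappa_k:=\frac{(\vartheta(v_{k-1})-ae_k)_+}{(1+a)\,\mu\,dt\,\max\{\norm{g_k},\eta_2\}},
\end{equation}
where $\mu>0$ is the following constant.

\begin{assumption}\label{a:lip}
The maps $v\mapsto\bar x_v$ and $v\mapsto\vartheta(v)$ are $\mu$-Lipschitz.
\end{assumption}

The first requirement is Assumption~1 of \cite{MH}. It implies the second when the $c_i$ do not depend on $v$.

\begin{assumption}\label{a:init}
Holding $v_0$ forever from $x(0)$ would satisfy the constraints, and $\vartheta(v_0)>0$.
\end{assumption}

The first part holds, for instance, if $V(x(0),v_0)<\Gamma(v_0)$. The remaining two assumptions are needed only for convergence.

\begin{assumption}\label{a:cvx}
Each $\varphi_i$ is convex and $C^2$. There are $M_1,M_2>0$ such that, at all points of $\D$ where $\varphi_i>0$,
\[
M_1\le\norm{\nabla\varphi_i}\le M_2,\qquad \varphi_i\nabla^2\varphi_i\preceq\norm{\nabla\varphi_i}^2I .
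\]
\end{assumption}

\begin{assumption}\label{a:inv}
If $\nu$ is an outward normal to $\D$ at $z$, then $\nu^\top\rho(z)\le0$.
\end{assumption}

\begin{remark}\label{r:check}
Assumption~\ref{a:cvx} strengthens the convexity of $\D$ invoked in the proof in \cite{MH}. It is automatic for nonconstant affine $\varphi_i$. Assumption~\ref{a:inv} follows from the invariance of $\D$ under $\dot v=\rho(v)$, which is taken for granted in \cite[Section~3]{MH}.

Under Assumptions~\ref{a:init} and~\ref{a:cvx}, it holds whenever, at each $z\in\partial\D$, the gradients of those $\varphi_i$ with $\varphi_i(z)>0$ have pairwise nonnegative inner products. Indeed, $v_0$ is a Slater point, so every outward normal is a nonnegative combination of the unit vectors $F_i(z)$ with $\varphi_i(z)=1$. For these, $F_i(z)^\top\rho(z)\le\norm{F_0(z)}-1\le0$. In particular, Assumptions~\ref{a:lip}, \ref{a:cvx} and~\ref{a:inv} hold in the three case studies of \cite{MH}, each of which has a linear $\bar x_v$ and one affine state constraint.
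\end{remark}

\begin{problem}
Determine gains satisfying \eqref{eq:G1} for which the constraints hold for all $t\ge0$ and $v_k$ converges to $r$ or, when $r$ is not strictly steady-state admissible, to its best admissible approximation $r^*$. As in the proof of \cite[Theorem~1]{MH}, $r^*$ is the point of $\D$ at which attraction and repulsion cancel.
\end{problem}

\section{Theoretical Analysis}\label{sec:TA}
We begin with constraint satisfaction, for which the direction of $g_k$ is irrelevant.

\begin{lemma}\label{l:safe}
Under Assumptions~\ref{a:lip} and~\ref{a:init} and condition \eqref{eq:G1}, the constraints hold for all $t\ge0$. Moreover, for all $k\ge1$,
\begin{equation}\label{eq:step}
\vartheta(v_k)>0,\qquad \mu\norm{v_k-v_{k-1}}\le\vartheta(v_k).
\end{equation}
\end{lemma}

\begin{proof}
Assumption~\ref{a:init} covers the time before the reference first changes. Suppose that it changes at $t_k$, and let $d=\mu\norm{v_k-v_{k-1}}>0$. By \eqref{eq:G1}, $(1+a)d\le\vartheta(v_{k-1})-ae_k$. From $t_k$ until the next change, if any, \eqref{eq:hold} and Assumption~\ref{a:lip} give
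\begin{equation}\label{eq:chain}
\norm{x(t)-\bar x_{v_k}}\le a(e_k+d)\le\vartheta(v_{k-1})-d\le\vartheta(v_k).
\end{equation}
Since $0<d\le a(e_k+d)$, this yields \eqref{eq:step}, which persists at samples without a change. Finally, all $c_i(\cdot,v_k)$ are at least $\delta$ on the closed ball of radius $\vartheta(v_k)>0$ about $\bar x_{v_k}$, and this ball contains $x(t)$.
\end{proof}

Convergence rests on the next inequality, which says that $-\rho$ is cocoercive. Let $\beta_0=\eta_1$, let $\beta_i=1/(2M_2)$ for $i\ge1$, and put
\begin{equation}\label{eq:beta}
\beta=\Big(\sum_{i=0}^{n_c}\beta_i^{-1}\Big)^{-1}=\frac{\eta_1}{1+2n_cM_2\eta_1}.
\end{equation}

\begin{lemma}\label{l:coco}
Under Assumption~\ref{a:cvx}, for all $v,z\in\D$,
\begin{equation}\label{eq:coco}
(\rho(v)-\rho(z))^\top(z-v)\ge\sum_{i=0}^{n_c}\beta_i\norm{F_i(v)-F_i(z)}^2\ge\beta\norm{\rho(v)-\rho(z)}^2 .
\end{equation}
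In particular, $\rho$ is $(1/\beta)$-Lipschitz on $\D$.
\end{lemma}

\begin{proof}
The second inequality is Cauchy--Schwarz. For the first, let $u=v-z$. It suffices to show that $u^\top(F_i(v)-F_i(z))\ge\beta_i\norm{F_i(v)-F_i(z)}^2$ for each $i$. For $i=0$ this is \eqref{eq:proj}, because $F_0(v)$ is the projection of $(v-r)/\eta_1$ onto the unit ball.

For $i\ge1$, drop the index and differentiate $F$ along the segment $z+\tau u\in\D$, $0\le\tau\le1$. The set where $\varphi\le0$ is an interval, possibly empty, on which $F=0$. Elsewhere, put $G=\norm{\nabla\varphi}$, $N=\nabla\varphi/G$, $X=GN^\top u$ and $Y=\varphi(\nabla^2\varphi)u/G$. Then
\begin{equation}\label{eq:der}
F'=XN+(I-NN^\top)Y .
\end{equation}
From $0\preceq\varphi\nabla^2\varphi\preceq G^2I$ we get $Gu^\top Y\ge\norm Y^2$. Hence
\[
Gu^\top F'=X^2+Gu^\top Y-XN^\top Y\ge\tfrac12\big(X^2+\norm Y^2\big)\ge\tfrac12\norm{F'}^2 .
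\]
Thus $F$ is continuous and piecewise $C^1$ on the segment, with $u^\top F'\ge\beta_i\norm{F'}^2$. Integrate over $[0,1]$ and use $\int\norm{F'}^2\ge\norm{\int F'}^2$.
\end{proof}

The following lemma identifies the limit.

\begin{lemma}\label{l:zero}
Under Assumptions~\ref{a:init}--\ref{a:inv}, $\rho$ has exactly one zero $r^*$ in $\D$. It is the point nearest to $r$ in $C(r^*)$, where $C(z)=\{y\mid\varphi_i(y)\le\varphi_i(z)_+\ \forall i\}$. If $r$ is strictly steady-state admissible, then $r^*=r$. Otherwise, $\delta\le c_i(\bar x_{r^*},r^*)<\xi$ for some $i$.
\end{lemma}

\begin{proof}
For $z\in\D$ and $i\ge1$, convexity and $\varphi_i(v_0)<1$ give $F_i(z)^\top(z-v_0)\ge-1/M_1$, while $F_0(z)^\top(z-v_0)\to\infty$ as $\norm z\to\infty$. So, for large $R$, we have $\rho(z)^\top(v_0-z)>0$ whenever $z\in\D$ and $\norm{z-v_0}=R$.

Let $K=\{v\in\D\mid\norm{v-v_0}\le R\}$. By Brouwer's theorem, the continuous self-map $v\mapsto\Pi_K(v+\rho(v))$ of this compact convex set has a fixed point $z$. Then $\rho(z)$ is an outward normal to $K$ at $z$, which forces $\norm{z-v_0}<R$. Hence $\rho(z)$ is also an outward normal to $\D$, and Assumption~\ref{a:inv} gives $\rho(z)=0$.

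Now let $z\in\D$ be any zero, and let $y\in C(z)$. By convexity, $F_i(z)^\top(y-z)\le0$ for $i\ge1$. Thus $F_0(z)^\top(y-z)\ge0$, which means that $z=\Pi_{C(z)}(r)$. By \eqref{eq:coco}, all zeros have the same values $\norm{F_i(z)}=\varphi_i(z)_+$, and hence the same set $C(z)$. The zero is therefore unique.

If $r$ is strictly steady-state admissible, then $r\in\D$ and $\rho(r)=0$, so $r^*=r$. Conversely, if all $\varphi_i(r^*)\le0$, then $F_0(r^*)=0$, so $r=r^*$ is strictly steady-state admissible. In the remaining case, $0<\varphi_i(r^*)\le1$ for some $i$.
\end{proof}

\begin{remark}
Lemma~\ref{l:zero} makes the word ``best'' precise: no reference is closer to $r$ while keeping every steady-state margin, capped at $\xi$, as large as that of $r^*$. If only one $\varphi_i(r^*)$ is positive and $\norm{r-r^*}\ge\eta_1$, then $\varphi_i(r^*)=1$ and $r-r^*$ is a positive multiple of $\nabla\varphi_i(r^*)$. In that case $r^*=\Pi_\D(r)$.
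\end{remark}

Write \eqref{eq:erg} as $v_k=v_{k-1}+\alpha_k\rho(v_{k-1})$ with $\alpha_k=dt\,\kappa_k\Delta_k$, and let $\bar\alpha_k=dt\,\bar\kappa_k\Delta_k$. Both are nonnegative under \eqref{eq:G1}, because
\begin{equation}\label{eq:dsm}
\Delta_k\ge m_1\big(\vartheta(v_{k-1})^2-a^2e_k^2\big).
\end{equation}
The additional gain condition is that, for some fixed $\gamma\in(0,1]$,
\begin{equation}\label{eq:G2}
\gamma\min\{\bar\alpha_k,\beta\}\le\alpha_k\le\beta\qquad\text{for all }k\ge1 .
\end{equation}

\begin{theorem}\label{t:conv}
Under Assumptions~\ref{a:lip}--\ref{a:inv} and conditions \eqref{eq:G1} and \eqref{eq:G2}, $v_k\to r^*$.
\end{theorem}

\begin{proof}
By Lemma~\ref{l:safe}, $v_k\in\D$. Expanding the square, and using \eqref{eq:coco} with $z=r^*$ and $\alpha_k\le\beta$, we obtain
\begin{equation}\label{eq:fejer}
\norm{v_k-r^*}^2\le\norm{v_{k-1}-r^*}^2-\beta\alpha_k\norm{\rho(v_{k-1})}^2 .
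\end{equation}
So $(v_k)$ is bounded and $\sum\alpha_k\norm{\rho(v_{k-1})}^2<\infty$. If $\sum\alpha_k=\infty$, a subsequence of $(v_k)$ tends to a zero of $\rho$, that is, to $r^*$. By \eqref{eq:fejer}, so does the whole sequence.

It remains to exclude $\sum\alpha_k<\infty$. In that case $v_k$ tends to some $v_\infty\in\D$. We show that neither the boundary nor the plant can make the steps this small.

\emph{Part I---The boundary.} Since $\nabla\varphi_i\ne0$ at points of $\D$ where $\varphi_i=1$, the zeros of $\vartheta$ in $\D$ are exactly the points of $\partial\D$. We claim that $\vartheta(v_\infty)>0$, and may assume $\partial\D\ne\emptyset$. Let $z_k\in\partial\D$ be nearest to $v_k$, let $\sigma_k=\norm{v_k-z_k}>0$, and let $\nu_k$ be a unit outward normal at $z_k$. Since $\vartheta(v_k)\le\mu\sigma_k$, \eqref{eq:step} gives $\norm{v_{k-1}-z_k}\le2\sigma_k$. Using $v_{k-1}+\sigma_{k-1}\nu_k\in\D$ and then Assumption~\ref{a:inv},
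\begin{equation}\label{eq:bdry}
\begin{split}
\sigma_{k-1}\le\nu_k^\top(z_k-v_{k-1})&\le\sigma_k+\alpha_k\nu_k^\top\big(\rho(v_{k-1})-\rho(z_k)\big)\\
&\le(1+2\alpha_k/\beta)\,\sigma_k .
\end{split}
\end{equation}
Hence $\inf_k\sigma_k\ge\sigma_0\exp(-2\sum\alpha_k/\beta)>0$, which proves the claim.

\emph{Part II---The plant.} The state is bounded, by \eqref{eq:hold} and \eqref{eq:chain}, so some subsequence $x(t_{k_j})$ converges. Let $y(\cdot)$ be the solution starting from its limit under the constant reference $v_\infty$. The inputs $v(t_{k_j}+\cdot)$ tend uniformly to $v_\infty$. By continuous dependence of solutions on the initial state and the input over bounded time intervals \cite[Chapter~3]{Khalil},
\[
\lim_{j\to\infty}e_{k_j+\ell}=\norm{y(\ell\,dt)-\bar x_{v_\infty}}\qquad\text{for each }\ell\ge1 .
\]
The right-hand side tends to $0$ as $\ell\to\infty$, so $e_k\to0$ along some subsequence. Far enough along it,
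\[
\bar\alpha_k=\frac{\vartheta(v_{k-1})-ae_k}{(1+a)\,\mu\max\{\norm{\rho(v_{k-1})},\eta_2/\Delta_k\}},
\]
which is bounded away from zero by Part~I and \eqref{eq:dsm}. By \eqref{eq:G2}, so is $\alpha_k$. This contradicts $\sum\alpha_k<\infty$.
\end{proof}

\begin{remark}
If $r$ is strictly steady-state admissible, the matrix inequality in Assumption~\ref{a:cvx} can be dropped. In that case all $F_i(r)=0$, and convexity gives $F_i(v)^\top(v-r)\ge\norm{F_i(v)}^2/M_2$ for $i\ge1$. So \eqref{eq:coco} holds for $z=r$, which makes $r$ the only zero and yields \eqref{eq:fejer}. By \eqref{eq:der}, $\rho$ is Lipschitz on bounded subsets of $\D$, which gives \eqref{eq:bdry} with another constant.
\end{remark}

\section{Discrete-Time ERG}\label{sec:Main}
We can now state the corrected form of \cite[Theorem~3]{MH}.

\begin{theorem}\label{t:main}
Let the pre-stabilized plant \eqref{eq:sys} be governed by \eqref{eq:erg}, with any $dt>0$. Suppose that Assumptions~\ref{a:lip} and~\ref{a:init} and the gain bound \eqref{eq:G1} hold. Then:
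\begin{itemize}
\item[(i)] $c_i(x(t),v(t))\ge0$ for all $i$ and all $t\ge0$.
\end{itemize}
If Assumptions~\ref{a:cvx} and~\ref{a:inv} and condition \eqref{eq:G2} also hold, then:
\begin{itemize}
\item[(ii)] $v_k\to r$ whenever $c_i(\bar x_r,r)\ge\xi$ for all $i$;
\item[(iii)] otherwise, $v_k$ tends to the best admissible approximation $r^*$ of Lemma~\ref{l:zero}, and $\delta\le c_i(\bar x_{r^*},r^*)<\xi$ for some $i$.
\end{itemize}
\end{theorem}

\begin{proof}
Item (i) is in Lemma~\ref{l:safe}. Items (ii) and (iii) combine Theorem~\ref{t:conv} with Lemma~\ref{l:zero}.
\end{proof}

\subsection{Choice of the Gain}
The two gain conditions are always compatible. Algorithm~1 of \cite{MH} sets $\kappa_k=\bar\kappa_k$. Replacing that assignment by
\[
\kappa_k=\frac{\bar\kappa_k}{\max\{1,\ dt\,\bar\kappa_k\Delta_k/\beta\}}
\]
gives $\alpha_k=\min\{\bar\alpha_k,\beta\}$, so \eqref{eq:G1} and \eqref{eq:G2} hold with $\gamma=1$.

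Under Assumptions~\ref{a:lip}--\ref{a:inv}, the theorem also covers the unmodified algorithm if $\eta_2$ is large enough. Suppose that $2\mu\beta\eta_2\ge\vartheta(v)\Gamma(v)$ for all $v\in\D$ with $\norm{v-r^*}\le\norm{v_0-r^*}$. Since $\bar\alpha_k\le\vartheta(v_{k-1})\Gamma(v_{k-1})/(2\mu\eta_2)$, induction with \eqref{eq:fejer} shows that $\bar\alpha_k\le\beta$ for all $k$. The cap is then never active.

\section{Counterexamples}\label{sec:Ex}
This section is not used in the proof. It shows that the added hypotheses, other than smoothness and the bounds $M_1,M_2$, cannot simply be omitted. We do not claim that they are the weakest possible. Unless stated otherwise, $\dot x=\bar x_v-x$ with $\bar x_v=v$, $V=\norm{x-\bar x_v}^2$, $m_1=m_2=\mu=1$, $\delta=1$, $\xi=2$, $\eta_1=\eta_2=0.01$, $x(0)=\bar x_{v_0}$, and $\kappa_k=\bar\kappa_k$.

\subsection{The Gain Condition}\label{sec:cycle}
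Condition \eqref{eq:G1} allows gains so small that the reference barely moves, so some lower bound is needed. To see the need for the cap, take
\[
c(x)=122-x^2,\qquad r=0,\qquad dt=\ln3,\qquad (x(0),v_0)=(-1,2).
\]
Assumptions~\ref{a:lip}--\ref{a:inv} hold, $\D=[-11,11]$, and $r$ is strictly steady-state admissible. At the first sample, $x(t_1)=1$, $e_1=1$, $\vartheta(v_0)=9$, $\rho(v_0)=-1$ and $\Delta_1>80$. The step has length $(9-1)/2=4$, so $(x(t_1),v_1)=(1,-2)$. This is the mirror image of the initial condition. Hence $v_k=2(-1)^k$ for all $k$, and \cite[Theorem~3]{MH} fails for the algorithm proposed there.

\subsection{Assumptions~\ref{a:lip} and~\ref{a:init}}
Let $c(x,v)=2-x-9v$, $v_0=0$ and $r=1$. The value $\mu=1$ is a Lipschitz constant for $\bar x_v$, but not for $\vartheta(v)=(1-10v)_+$. The first update gives $v_1=1/2$, and $c(x(t_1),v_1)=-5/2$.

As for the initialization, $c_i(x(0),v_0)\ge0$ is not enough: a second-order plant that starts on a position limit with outward velocity crosses it at once. If $\vartheta(v_0)=0$, then \eqref{eq:G1} freezes the reference forever.

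\subsection{Assumption~\ref{a:cvx}}
Convexity in the state does not suffice. Take $\bar x_v=\sqrt{1+v^2}-1$ and $c(x)=x$, so that $\D=\{v\mid|v|\ge\sqrt3\}$. By \eqref{eq:step}, the reference cannot jump between the two components. From $v_0=-3$ it therefore never approaches the strictly steady-state admissible target $r=3$.

Without the curvature bound, $r^*$ need not be unique. Write $v=(p,q)$, and take $r=0$ and $c_i(x)=2-\varphi_i(x)$, with
\[
\varphi_1=\tfrac35(16-p),\qquad \varphi_2=\max\{\tfrac1{50}(60-q),\ 101-4p-3q\}.
\]
Smooth $\varphi_2$ with a symmetric mollifier of small support. This keeps it convex and leaves it unchanged near $(15,20)$ and $(16,12)$. The gradient bounds hold, and so does Assumption~\ref{a:inv}, by the argument of Remark~\ref{r:check}. At the two points, $(\varphi_1,\varphi_2)$ equals $(3/5,4/5)$ and $(0,1)$, respectively. Substitution in \eqref{eq:field} shows that both are zeros of $\rho$ in $\D$.

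\subsection{Assumption~\ref{a:inv}}
Again let $c_i(x)=2-\varphi_i(x)$, now with
\[
\varphi_1=1-q,\qquad\varphi_2=1+q-p/10,\qquad\varphi_3=1+q-p/5 .
\]
The target $r=(20,1)$ is strictly steady-state admissible. At the origin, the $q$-component of $\rho$ is $401^{-1/2}+1-1.01^{-1/2}-1.04^{-1/2}<-0.9$. So, in a neighborhood of the origin, every step lowers $q$ by at least a fixed fraction of its length. By Lemma~\ref{l:safe}, $q$ stays positive. Starting from $v_0=(20\varepsilon,\varepsilon)$ with small $\varepsilon>0$, the reference therefore travels a total distance $O(\varepsilon)$ and never leaves that neighborhood. No gains satisfying \eqref{eq:G1} make it converge to $r$.

\section{Conclusion}\label{sec:Con}
With a safe start and a suitable Lipschitz constant, the gain bound of \cite{MH} keeps the state in a ball on which the constraints hold. That bound alone does not give convergence. For regular convex constraints and a field that does not point out of the admissible set, a capped and non-negligible gain restores both convergence statements, and the Euclidean distance to the limit serves as the Lyapunov function.

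\end{document}
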